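# A Logarithmic Singularity in the Slow Mean-Field Learning Curve of a Chaotic Recurrent Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow training of a fed-back readout can carry a random recurrent network from chaos to a fixed point. We ask what trace this transition leaves in the learning curve. We work with Vaidya's slow-learning mean-field equations, taken as given, for a tanh network with any gain $g>1$ and a constant target. For small learning rate we prove that the output rises to the target without jumps. In the limit of vanishing learning rate, and for targets above the critical output, the rescaled learning speed is continuous at the transition, but the deceleration diverges logarithmically on both sides. We compute both amplitudes. Their ratio lies strictly between $5/2$ and $8/3$ for every gain, and both bounds are sharp. In the same limit, stopping the training at any point past the transition leaves a feedback loop that satisfies the mean-field criterion for linear stability.

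## 1 Introduction

A large random recurrent network is chaotic when its gain exceeds one [2], and a strong enough input suppresses the chaos [3]. When that input is the network's own output, training the output also changes the regime in which the network operates. This is the principle behind training chaotic reservoirs through feedback [4].

Much of the theory concerns stationary states. Kadmon and Sompolinsky [5] found the critical behavior of the autocorrelation near the onset of chaos. Mastrogiuseppe and Ostojic [6] described static and chaotic states with low-rank feedback. Rivkind and Barak [7] computed the loop gain of readouts fitted to finitely many fixed points. Training itself was followed by Fournier and Urbani [8], using dynamical mean-field theory (DMFT) for a model with polynomial interactions.

Recently Vaidya [1] treated the tanh network under a slow delta rule. He reduced the two-time DMFT to slow equations by separating time scales, and found that chaos ends when the output reaches a value $y_c$. He assumed that the output is monotone and computed it numerically.

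The transition is defined through internal fluctuations, which average out of the mean-field output. Can it nevertheless be read from the learning curve, and if so, in which derivative?

We answer this question for the slow equations of [1], for every $g>1$. If the target exceeds $y_c$ and the learning rate $\alpha$ is small, the output obeys
$$
\frac{\ddot y}{\dot y^{2}}=-B_\pm\ln\frac1{|y-y_c|}+O(1),\qquad \frac52<\frac{B_+}{B_-}<\frac83 .
$$
This holds uniformly near $y_c$, outside the shrinking window $|y-y_c|<\alpha^{2/3}$. The sign $\pm$ is that of $y-y_c$, and the positive amplitudes $B_\pm$ are explicit and depend only on $g$.

The logarithm is a memory effect. The variance and the correlation plateau of the instantaneous state contain no logarithm. The readout, however, is a sum over all earlier states. The overlap between two states has a conical singularity when both are near the transition, and summing its curvature over the past gives the divergence.

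To reach the transition we must first exclude jumps of the output, which we do for every gain. The same inequality helps to exclude oscillatory instabilities of the frozen loop past the transition, although these do occur for other readouts built from several states [7]. We do not derive the slow equations from the full DMFT or from the finite network.

Section 2 states the equations. Sections 3 and 4 analyze the instantaneous states and their overlaps. Section 5 contains the three theorems, and Section 6 discusses their scope. Appendix A proves the properties of tanh that we need.

## 2 The learning model and its slow equations

With $\phi=\tanh$, the network of [1] is
$$
\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j)+W^{fb}_i\,y,\qquad y=\frac1N\sum_iw_i\phi(x_i),\qquad \dot w_i=\alpha(a-y)\phi(x_i).
$$
The $J_{ij}$ and $W_i^{fb}$ are independent centered Gaussians of variances $g^2/N$ and $1$, and $w(0)=0$. Our $y$ and $a>0$ are the normalized output and target of [1]. Throughout, $g>1$.

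The DMFT equations for the covariances $\Delta$ of $x$ and $C$ of $\phi(x)$ are
$$
(1+\partial_t)(1+\partial_s)\Delta=g^2C+y(t)y(s),\qquad y(t)=\alpha\int_0^t(a-y(s))\,C(t,s)\,ds. \tag{2.1}
$$
We write their slow reduction, from Sections 4 and 5 of [1], in terms of correlation coefficients. For standard Gaussians $Z,Z_\rho$ with correlation $\rho$, put
$$
\Phi(\sigma,\nu,\rho)=\frac{g^2}{\sigma\nu}\,\mathbb E\,\phi(\sigma Z)\phi(\nu Z_\rho),\qquad \bar\Phi(\sigma,\rho)=\Phi(\sigma,\sigma,\rho).
$$

At output $p$, the covariance at lag $\tau$ is $\sigma^2\rho(\tau)$. With $\theta=p/\sigma$, it solves
$$
\rho''=\rho-\theta^2-\bar\Phi(\sigma,\rho),\qquad \rho(0)=1,\quad \rho'(0)=0. \tag{2.2}
$$
A *chaotic state* is a solution that decreases to a plateau $r\in[0,1)$. A *static state* has $\rho\equiv r=1$ and $\partial_\rho\bar\Phi(\sigma,1)\le1$. The fast part of the correlation enters through
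$$
K(p)=\frac{\sigma^2}{g^2}\int_0^\infty\big[\bar\Phi(\sigma,\rho(\tau))-\bar\Phi(\sigma,r)\big]\,d\tau .
$$

Consider two states with outputs $p,q$ and standard deviations $\sigma,\nu$. Their overlap is given by
$$
\rho=\frac{pq}{\sigma\nu}+\Phi(\sigma,\nu,\rho),\qquad C_{\rm slow}(p,q)=\frac{\sigma\nu}{g^2}\,\Phi(\sigma,\nu,\rho). \tag{2.3}
$$
We take the smallest nonnegative root, which equals the plateau when $p=q$. The output then obeys
$$
y(t)=\alpha\int_0^t(a-y(s))\,C_{\rm slow}(y(t),y(s))\,ds+\alpha\,(a-y(t))\,K(y(t)). \tag{2.4}
$$
In [1] the integral defining $K$ is truncated during the first few correlation times. We impose (2.4) from $t=0$.

Three Gaussian integrals recur:
$$
m_0=\frac{g^2}{\sigma^2}\mathbb E\,\phi(\sigma Z)^2,\qquad m_1=g^2\,\mathbb E\,\phi'(\sigma Z)^2,\qquad m_2=g^2\sigma^2\,\mathbb E\,\phi''(\sigma Z)^2 .
$$
They are $\bar\Phi$ and its first two $\rho$-derivatives at $\rho=1$. The index $k$ always runs over the positive odd integers.

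**Lemma 1.** *The function $\Phi$ is $C^\infty$ on $(0,\infty)^2\times[-1,1]$. It has the expansion $\Phi=\sum_kc_k(\sigma)c_k(\nu)\rho^k$, with $c_k>0$, which may be differentiated term by term. Moreover:*

*(a) $\ell_k=c_k'/c_k$ is strictly increasing in $k$.*

*(b) $c_{k+2}/c_k$ is increasing in $k$.*

*(c) $m_0m_2>3m_1(m_1-m_0)$.*

*(d) $\partial_\sigma\partial_\rho\bar\Phi<0$, and $\partial_\rho\bar\Phi$ tends to $g^2$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$.*

*(e) $c_1$ is decreasing, and $\mu=g^2\,\mathbb E(\phi'^2+\phi\phi'')(\sigma Z)$ satisfies $0<\mu<c_1^2$.*

The proof is in Appendix A. For the implicit function theorem, we extend $\Phi$ smoothly past $\rho=1$. We also use Chebyshev's association inequality: under any probability weights, two nondecreasing sequences have nonnegative covariance.

## 3 The state of the reservoir during learning

The states are most easily labeled by $\sigma$. Define $\sigma_c$ by $m_1(\sigma_c)=1$, and put
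$$
\Theta=\theta^2,\qquad \lambda=\partial_\rho\bar\Phi(\sigma,r),\qquad \chi=\sum_kc_k^2r^{k-1}.
$$

**Lemma 2.** *Each $p\ge0$ has exactly one state. There is $\sigma_0\in(0,\sigma_c)$ such that $p=\sigma\theta(\sigma)$ maps $[\sigma_0,\infty)$ increasingly onto $[0,\infty)$. The state is chaotic exactly when $\sigma<\sigma_c$. In addition:*

*(i) $r$ and $\Theta$ are smooth on $[\sigma_0,\sigma_c]$ and on $[\sigma_c,\infty)$, and vanish at $\sigma_0$. We have $r'>0$ on the first interval. The function $\Theta$ is $C^1$ everywhere, with $\Theta'>0$.*

*(ii) $\lambda<1$, except that $\lambda(\sigma_c)=1$.*

*(iii) On $[\sigma_0,\sigma_c]$, $K$ is $\sqrt{\sigma_c-\sigma}$ times a smooth positive function. Beyond $\sigma_c$ it vanishes.*

*(iv) $\chi'<0$ on both closed intervals.*

*Proof.* The function $P(\rho)=\Theta+\bar\Phi(\sigma,\rho)$ has $P''>0$ on $(0,1]$. A chaotic state needs $P(r)=r$ and, by conservation of energy in (2.2),
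$$
\int_r^1(P(\rho)-\rho)\,d\rho=0. \tag{3.1}
$$
Given $P(r)=r$, Taylor's formula turns (3.1) into
$$
\Omega(\sigma,r):=2\int_0^1(1-\xi)\,\partial_\rho\bar\Phi\big(\sigma,r+\xi(1-r)\big)\,d\xi=1. \tag{3.2}
$$
Conversely, under these two conditions the energy integral reads $\frac12\rho'^2=(\rho-r)^2(1-\rho)U$, where
$$
U=\int_0^1\!\!\int_0^1\xi(1-\xi)\,P''\big(r+\xi(\rho-r)+\xi\xi'(1-\rho)\big)\,d\xi\,d\xi'>0 .
$$
The orbit from $1$ therefore does decrease to $r$.

We have $\partial_\sigma\Omega<0<\partial_r\Omega$ and $\Omega(\sigma,1)=m_1$. Define $\sigma_0$ by $\Omega(\sigma_0,0)=1$. Then (3.2) is solvable exactly for $\sigma\in[\sigma_0,\sigma_c]$. Its solution $r(\sigma)$ is smooth and runs from $0$ to $1$ with $r'>0$. Static states correspond to $\sigma\ge\sigma_c$.

In both cases $\Theta=r-\bar\Phi(\sigma,r)$. Differentiating (3.1), or $\Theta=1-m_0$ in the static case, gives the single formula
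$$
\Theta'=-\int_0^1\partial_\sigma\bar\Phi\big(\sigma,r+\xi(1-r)\big)\,d\xi .
$$
This is continuous, and positive by Lemma 1(d). The opening claims and (i) follow.

For (ii), convexity gives $\lambda<\Omega=1$ below $\sigma_c$, while $\lambda=m_1$ above it. For (iii), substitute $\rho=r+\xi(1-r)$ in
$$
K=\frac{\sigma^2}{g^2}\int_r^1\frac{P(\rho)-P(r)}{\rho-r}\,\frac{d\rho}{\sqrt{2(1-\rho)U}} .
$$

In the static case $\chi=m_0$, and (iv) follows from Lemma 1(d). In the chaotic case, treat $\sigma$ and $r>0$ as independent variables. Let $S=\sum_kc_k^2r^{k-1}$, and let $\langle\cdot\rangle$ denote the average with weights $c_k^2r^{k-1}/S$. We have $\Omega=\sum_kc_k^2\Omega_k$, where
$$
\Omega_k=2k\int_0^1(1-\xi)\big(r+\xi(1-r)\big)^{k-1}d\xi=\frac2{k+1}\sum_{j=0}^{k-1}(j+1)r^j .
$$
The first form shows that $\Omega_k/r^{k-1}$ increases with $k$. By Lemma 1(a),
$$
\partial_\sigma(\Omega/S)=\operatorname{Cov}\big(2\ell_k,\ \Omega_k/r^{k-1}\big)\ge0 .
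$$
Collecting even and odd powers of $r$ in the second form gives $\Omega/S=\langle e_k+r\,o_k\rangle$, with
$$
e_k=\sum_{i\ge0}\frac{2k}{k+2i+1}\frac{c_{k+2i}^2}{c_k^2},\qquad o_k=\sum_{i\ge1}\frac{2(k+1)}{k+2i+1}\frac{c_{k+2i}^2}{c_k^2}.
$$
Both sequences increase with $k$ by Lemma 1(b). Hence
$$
\partial_r(\Omega/S)=\langle o_k\rangle+r^{-1}\operatorname{Cov}(k,\ e_k+r\,o_k)\ge o_1>0 .
$$
Both inequalities extend to $r=0$ by continuity. Along the chaotic branch, $\Omega/S=1/\chi$ and $r'>0$. This proves (iv). ∎

The critical output is $y_c=p(\sigma_c)=\sigma_c\sqrt{1-m_0(\sigma_c)}$, as in [1].

## 4 The overlap between present and past states

### 4.1 Global behavior

Write $p=p(\sigma)$ and $q=p(\nu)$, and set
$$
L(\sigma,\nu)=\frac{C_{\rm slow}(p,q)}{pq},\qquad M=1+g^2L=\frac{\rho}{\theta(\sigma)\theta(\nu)} .
$$
The lines $\sigma=\sigma_c$ and $\nu=\sigma_c$ cut $[\sigma_0,\infty)^2$ into four closed quadrants. We call their common point the *corner*.

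**Lemma 3.** *$L$ extends to a continuous positive function on $[\sigma_0,\infty)^2$. Away from the corner it is $C^1$, it is smooth in each quadrant, and*
$$
\partial_\sigma L(\sigma,\nu)<0\qquad\text{for }\nu\le\sigma .
$$

*Proof.* Let $T(\rho)$ be the right side of the first equation in (2.3), and let $\bar r=\sqrt{r(\sigma)r(\nu)}$. Cauchy–Schwarz, applied to the series, gives
$$
T(\bar r)\le\bar r,\qquad T'(\bar r)\le\sqrt{\lambda(\sigma)\lambda(\nu)}\le1 .
$$
Since $T$ is strictly convex and $T(0)\ge0$, there is exactly one root $\rho$ in $[0,\bar r]$. It is continuous in $(\sigma,\nu)$ by uniqueness, equals $r$ on the diagonal, and has $T'(\rho)<1$ away from the corner. Also
$$
1-\frac1M=\sum_kc_k(\sigma)c_k(\nu)\rho^{k-1}\in(0,1), \tag{4.1}
$$
because the sum is at most $T'(\rho)$ and equals $m_0<1$ at the corner. This gives continuity and positivity. The remaining regularity follows from the implicit function theorem applied to
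$$
M=1+\sum_kc_k(\sigma)c_k(\nu)\,[\Theta(\sigma)\Theta(\nu)]^{(k-1)/2}M^k,
$$
whose right side has $M$-derivative $T'(\rho)$.

On the diagonal $M=1/(1-\chi)$. By symmetry and Lemma 2(iv), $\partial_\sigma M<0$ there, away from the corner.

For $\sigma>\sigma_0$, differentiating the equation for $M$ gives
$$
(1-T'(\rho))\,\frac{\partial_\sigma M}{M}=\chi(\sigma)\,\langle h_kj_k\rangle,\qquad h_k=\ell_k+(k-1)\frac{\theta'}{\theta},\qquad j_k=\frac{c_k(\nu)}{c_k(\sigma)}\Big(\frac{\rho}{r}\Big)^{k-1}.
$$
Here $h_k$, $r$ and the weights of Section 3 are evaluated at $\sigma$. On the diagonal $j_k=1$. Thus $\langle h_k\rangle<0$ for $\sigma\ne\sigma_c$, and $\langle h_k\rangle\le0$ at $\sigma_c$ by continuity.

Now take $\nu<\sigma$, so that $\rho\le\bar r\le r(\sigma)$. By Lemma 1(a), $h_k$ is strictly increasing, while $j_k\ge0$ is nonincreasing with $j_3<j_1$. Therefore $\langle h_kj_k\rangle<\langle h_k\rangle\langle j_k\rangle\le0$. ∎

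### 4.2 Behavior at the critical point

In this subsection and in Section 5.2, the $m_j$ and their derivatives are evaluated at $\sigma_c$. Define
$$
\kappa=-m_1'>0,\qquad I=\theta'^2+\sum_kc_k'^2=\frac{m_0'^2}{4(1-m_0)}+g^2\,\mathbb E\Big(\partial_\sigma\frac{\phi(\sigma Z)}{\sigma}\Big)^2,\qquad \beta=\frac{4m_2I}{\kappa^2}. \tag{4.2}
$$

**Lemma 4.** *For every $g>1$ we have $\beta>3$. Moreover $\beta\to3$ as $g\to1$, and $\beta\to\infty$ as $g\to\infty$.*

*Proof.* Cauchy–Schwarz gives $\sum c_k'^2\ge m_0'^2/(4m_0)$, so $4I\ge m_0'^2/(m_0(1-m_0))$. Chebyshev's inequality for $k$ and $\ell_k$, with weights $c_k^2$, gives $m_1'/m_1\ge m_0'/m_0$. Since $m_1=1$, this says $\kappa\le|m_0'|/m_0$. With Lemma 1(c) we obtain
$$
\beta\ge\frac{m_0m_2}{1-m_0}>3 .
$$

As $g\to\infty$ we have $\sigma_c\to\infty$. Then $m_0m_2=g^2\,\mathbb E\phi^2\,\mathbb E\phi''^2/\mathbb E\phi'^2$ is asymptotic to $g^2\int\phi''^2/\int\phi'^2$, so $\beta\to\infty$.

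As $g\to1$ we have $\sigma_c\to0$. The expansion $\phi(\sigma Z)/\sigma=Z-\sigma^2Z^3/3+O(\sigma^4)$ gives
$$
\kappa\sim-m_0'\sim4\sigma_c,\qquad 1-m_0=m_1-m_0\sim\tfrac43\sigma_c^4,\qquad m_2\sim4\sigma_c^4,\qquad \sum c_k'^2=O(\sigma_c^2).
$$
Hence $I\sim3/\sigma_c^2$ and $\beta\to3$. ∎

Put $\epsilon=\sigma-\sigma_c$, $\eta=\nu-\sigma_c$ and $R=\sqrt{\epsilon^2+\eta^2}$. With $\epsilon_-=\min(\epsilon,0)$, define
$$
Q=(\epsilon+\eta)^2+\beta(\epsilon-\eta)^2-\tfrac32\big(\epsilon_-^2+\eta_-^2\big).
$$
Since $\beta>1$, we have $Q\ge R^2/2$.

**Lemma 5.** *Near the corner, the overlap is*
$$
\rho=1-\frac{\kappa}{2m_2}\big(\sqrt Q-\epsilon-\eta\big)+\mathcal E .
$$
*In each quadrant, $\mathcal E$ and its first and second derivatives are $O(R^2)$, $O(R)$ and $O(1)$, respectively.*

*Proof.* Let $v(\sigma)=P(1)-1=\int_r^1(P'-1)\,d\rho$, which vanishes for $\epsilon\ge0$. To first order, $P'(\rho)-1=-\kappa\epsilon-m_2(1-\rho)$. For $\epsilon<0$, equation (3.2) therefore gives
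$$
1-r=\frac{3\kappa|\epsilon|}{2m_2}+O(\epsilon^2),\qquad v=\frac{3\kappa^2\epsilon^2}{8m_2}+O(|\epsilon|^3).
$$
This is the usual expansion of a single state near the transition; compare [5].

For two states, set $d=1-\rho$ and $\mathcal F(\epsilon,\eta,d)=T(1-d)-(1-d)$. Completing squares gives
$$
\mathcal F(\epsilon,\eta,0)=\frac{v(\sigma)+v(\nu)}2-\frac12\Big[(\theta(\sigma)-\theta(\nu))^2+\sum_k(c_k(\sigma)-c_k(\nu))^2\Big].
$$
By symmetry, $\partial_d\mathcal F(\epsilon,\eta,0)=\frac\kappa2(\epsilon+\eta)+O(R^2)$. Thus in each quadrant $\mathcal F$ is smooth, and its Taylor expansion begins with
$$
\frac{m_2}2d^2+\frac\kappa2(\epsilon+\eta)\,d+\frac{3\kappa^2}{16m_2}\big(\epsilon_-^2+\eta_-^2\big)-\frac I2(\epsilon-\eta)^2 .
$$
As a quadratic in $d$, this has discriminant $\kappa^2Q/4$. Its larger root is $\frac\kappa{2m_2}(\sqrt Q-\epsilon-\eta)$.

The function $R^{-2}\mathcal F(R\cos\varphi,R\sin\varphi,R\hat d)$ is smooth up to $R=0$, where that root is simple for every $\varphi$. The implicit function theorem continues it to a smooth root $\hat d(R,\varphi)$, at which $\partial_d\mathcal F>0$.

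The root in Lemma 3 also has $d\to0$ and $\partial_d\mathcal F>0$. Since $\mathcal F$ is strictly convex in $d$ near the origin, the two roots coincide. So $\mathcal E$ is $R^2$ times a smooth function of $(R,\varphi)$, which gives the bounds. ∎

The learning curve will be governed by the kernel
$$
H(\sigma,\nu)=-\frac{\partial_\sigma L(\sigma,\nu)}{L(\sigma,\sigma)},\qquad \nu\le\sigma .
$$
By Lemmas 3 and 5, $L$ is locally Lipschitz. The kernel $H$ is locally bounded, and it is continuous and positive away from the corner. The diagonal value $L(\sigma,\sigma)$ is piecewise smooth and equals $m_0/(g^2\Theta)$ at $\sigma_c$. Lemma 5 then gives, near the corner and for $\epsilon\neq0$,
$$
\partial_\sigma H=\frac{\kappa}{2m_0m_2}\,\partial_\epsilon^2\sqrt Q+O(1)=O(1/R). \tag{4.3}
$$

## 5 Time evolution of the output

### 5.1 Evolution over the whole training run

**Theorem 1.** *Fix $g>1$ and $a>0$. For all sufficiently small $\alpha$, equation (2.4) has exactly one continuous solution $y:[0,\infty)\to(0,a)$. It is strictly increasing and tends to $a$, and $y(0)\to0$ as $\alpha\to0$.*

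*There is a continuous positive function $\Gamma$ on $(0,\infty)$, depending only on $g$ and smooth away from $y_c$, with the following property. Fix $p_*\in(0,a)$ and let $y(t_*)=p_*$. As $\alpha\to0$, the curve $y(t_*+\hat t/\alpha)$ converges, locally uniformly in $\hat t\ge0$, to the solution of*
$$
\frac{dY}{d\hat t}=(a-Y)\,\Gamma(Y),\qquad Y(0)=p_* .
$$

*Proof.* Let $p(\sigma_a)=a$, and put $b(\sigma)=(a-p)K/p$ on $(\sigma_0,\sigma_a]$. By Lemma 2, near $\sigma_0$ the function $b$ is $(\sigma-\sigma_0)^{-1/2}$ times a smooth positive function. So $b'<0$ on some interval $(\sigma_0,\sigma_1]$. On $[\sigma_1,\sigma_a]$, $b$ is absolutely continuous and $b'$ is bounded above. For small $\alpha$, the equation $\alpha b=1$ therefore has a single root $\sigma_\alpha$. This root tends to $\sigma_0$, and $\alpha b<1$ exactly to its right.

*Uniqueness.* Write $y(t)=p(\sigma(t))$ and divide (2.4) by $y(t)$:
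$$
1-\alpha b(\sigma(t))=\int_0^tL(\sigma(t),\sigma(s))\;\alpha\,y(s)(a-y(s))\,ds .
$$
The integrand is positive, so $\sigma(t)$ cannot take the same value twice. Also $\sigma(0)=\sigma_\alpha<\sigma(t)$ for $t>0$. Hence every continuous solution is strictly increasing.

Let $n_\alpha$ be the image of the measure $\alpha y(a-y)\,ds$ under $s\mapsto\sigma(s)$. Then
$$
\int_{\sigma_\alpha}^\sigma L(\sigma,\nu)\,n_\alpha(d\nu)=1-\alpha b(\sigma). \tag{5.1}
$$
Integration by parts turns (5.1) into a Volterra equation of the second kind, with bounded kernel, for the distribution function of $n_\alpha$. By Gronwall's inequality, $n_\alpha$ is unique. It determines the solution through
$$
\alpha t=\int_{\sigma_\alpha}^{\sigma(t)}\frac{n_\alpha(d\nu)}{q(a-q)} . \tag{5.2}
$$

*Existence.* We must show that (5.1) has a positive solution. Put $(\mathcal Hf)(\sigma)=\int_{[\sigma_0,\sigma]}H(\sigma,\nu)f(d\nu)$, identifying densities with measures. For an integrable density, differentiation shows that (5.1) is equivalent to
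$$
n_\alpha=f_\alpha+\mathcal Hn_\alpha,\qquad f_\alpha(\sigma)=-\frac{\alpha b'(\sigma)}{L(\sigma,\sigma)}\,\mathbf 1_{\sigma>\sigma_\alpha}.
$$
Its solution is
$$
n_\alpha=f_\alpha+u_\alpha,\qquad u_\alpha=\mathcal Hn_\alpha=\sum_{j\ge1}\mathcal H^jf_\alpha . \tag{5.3}
$$
The $j$th term is bounded by $c^j\|f_\alpha\|_1/(j-1)!$ for a constant $c$. The function $u_\alpha$ is continuous by dominated convergence.

For $\alpha=0$, define $f_0=\delta_{\sigma_0}/L(\sigma_0,\sigma_0)$ and use (5.3) again. The result does not depend on $a$, and it satisfies
$$
\int_{[\sigma_0,\sigma]}L(\sigma,\nu)\,n_0(d\nu)=1,\qquad u_0(\sigma)\ge\frac{H(\sigma,\sigma_0)}{L(\sigma_0,\sigma_0)}>0 . \tag{5.4}
$$

Fix any $\sigma_2\in(\sigma_0,\sigma_1]$. On $[\sigma_2,\sigma_a]$, the $L^1$ norm of $f_\alpha$ is $O(\alpha)$. On $[\sigma_0,\sigma_2]$, we have $f_\alpha\ge0$ and $\int L(\sigma,\sigma)f_\alpha=1-\alpha b(\sigma_2)\to1$. Thus $f_\alpha$ is bounded in $L^1$ and concentrates to $f_0$. It follows that $\mathcal Hf_\alpha\to\mathcal Hf_0$ boundedly, and uniformly on every $[\sigma_2,\sigma_a]$. By (5.3), $u_\alpha\to u_0$ in the same sense.

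On $(\sigma_\alpha,\sigma_1]$, positivity of $H$ gives $n_\alpha\ge f_\alpha>0$. On $[\sigma_1,\sigma_a]$ we have $n_\alpha\ge u_\alpha-O(\alpha)$, which is bounded below by a positive constant for small $\alpha$. The integral in (5.2) is therefore strictly increasing in its upper limit, and it diverges at $\sigma_a$. It defines the required solution.

*The limit.* Away from $y_c$, equation (5.2) gives
$$
\dot y=\alpha\,(a-y)\,\frac{p\,p'}{n_\alpha}. \tag{5.5}
$$
Set $\Gamma=pp'/u_0$, as a function of $p$. Passing to the limit in the expression (5.2) for $\alpha(t-t_*)$, and inverting, proves the stated convergence.

Finally, on compact intervals avoiding $\sigma_c$, all $\sigma$-derivatives of $H$ are bounded and $H$ is smooth near the diagonal. Repeated differentiation of $u_0=\mathcal Hn_0$ shows that $\Gamma$ is smooth there. ∎

For $a<y_c$, the mean-field output thus converges to its target while the reservoir remains chaotic. For $a>y_c$, it crosses $y_c$ exactly once.

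### 5.2 Evolution near the critical time

With the constants (4.2), define
$$
B_\pm=\frac{\kappa\,D_\pm}{2m_0m_2\,p'(\sigma_c)\,(\beta-\frac12)^{3/2}},\qquad D_-=\beta-\frac34,\qquad D_+=\frac52\beta-\frac32 .
$$
Here $p'(\sigma_c)$ is the derivative of $\sigma\sqrt{1-m_0(\sigma)}$. Every ingredient is built from one-dimensional Gaussian integrals.

**Theorem 2.** *Let $g>1$, and let $\pm$ be the sign of $y-y_c$.*

*(i) As $y\to y_c$,*
$$
\frac{\Gamma'(y)}{\Gamma(y)}=-B_\pm\ln\frac1{|y-y_c|}+O(1).
$$

*(ii) Let $a>y_c$. There are positive constants $\alpha_0,\delta,c$, depending on $g$ and $a$, such that for $\alpha<\alpha_0$ the solution of (2.4) satisfies*
$$
\Big|\frac{\ddot y}{\dot y^2}+B_\pm\ln\frac1{|y-y_c|}\Big|\le c\qquad\text{whenever }\alpha^{2/3}\le|y-y_c|\le\delta .
$$

*(iii) Both amplitudes are positive, and*
$$
\frac{B_+}{B_-}=\frac52+\frac3{2(4\beta-3)}\in\Big(\frac52,\frac83\Big).
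$$
*The ratio tends to $8/3$ as $g\to1$ and to $5/2$ as $g\to\infty$.*

*Proof.* Since $\Gamma$ does not depend on $a$, we may take $a>y_c$ throughout. We work on a small fixed range $0<|\epsilon|\le\delta_1$. All estimates are uniform in small $\alpha\ge0$.

Lemma 2(iii) gives
$$
f_\alpha=O(\alpha|\epsilon|^{-1/2}),\qquad f_\alpha'=O(\alpha|\epsilon|^{-3/2}). \tag{5.6}
$$
Differentiating $u_\alpha=\mathcal Hn_\alpha$ gives
$$
u_\alpha'(\sigma)=H(\sigma,\sigma)\,n_\alpha(\sigma)+\int_{[\sigma_0,\sigma]}\partial_\sigma H(\sigma,\nu)\,n_\alpha(d\nu).
$$
The first term is $O(1+\alpha|\epsilon|^{-1/2})$. So is the contribution of $f_\alpha$ to the integral, by (4.3) and the bound $\int|\eta|^{-1/2}R^{-1}d\eta=O(|\epsilon|^{-1/2})$. Hence
$$
u_\alpha'(\sigma)=\frac\kappa{2m_0m_2}\int_{-\delta_1}^{\epsilon}\partial_\epsilon^2\sqrt Q\;u_\alpha(\sigma_c+\eta)\,d\eta+O(1+\alpha|\epsilon|^{-1/2}). \tag{5.7}
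$$
As $u_\alpha$ is bounded, this implies $u_\alpha'=O(|\epsilon|^{-1/2})$. Therefore $u_\alpha(\sigma_c+\eta)=u_\alpha(\sigma_c)+O(|\eta|^{1/2})$. We may then replace $u_\alpha(\sigma_c+\eta)$ by $u_\alpha(\sigma_c)$ in (5.7), at a cost $O(1)$.

The range $|\eta|\le|\epsilon|$ contributes $O(1)$ to the remaining integral. For $\eta<-|\epsilon|$ we have
$$
Q=A_\pm\epsilon^2+2(1-\beta)\epsilon\eta+(\beta-\tfrac12)\eta^2,\qquad A_-=\beta-\tfrac12,\quad A_+=\beta+1 .
$$
The determinant of this quadratic form is $A_\pm(\beta-\frac12)-(\beta-1)^2=D_\pm$. So
$$
\partial_\epsilon^2\sqrt Q=\frac{D_\pm\eta^2}{Q^{3/2}}=\frac{D_\pm}{(\beta-\frac12)^{3/2}\,|\eta|}+O\Big(\frac{|\epsilon|}{\eta^2}\Big).
$$
Integrating over $-\delta_1<\eta<-|\epsilon|$ produces the logarithm:
$$
u_\alpha'(\sigma)=B_\pm\,p'(\sigma_c)\,u_\alpha(\sigma_c)\ln\frac1{|\epsilon|}+O(1+\alpha|\epsilon|^{-1/2}).
$$

Now $|\epsilon|$ is comparable to $|y-y_c|$. When $|y-y_c|\ge\alpha^{2/3}$, estimate (5.6) gives $f_\alpha'=O(1)$ and $n_\alpha=u_\alpha(\sigma_c)+O(|\epsilon|^{1/2})$. Since $n_\alpha$ is bounded below,
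$$
\frac{n_\alpha'}{p'\,n_\alpha}=B_\pm\ln\frac1{|y-y_c|}+O(1).
$$
For $\alpha=0$ this gives (i). For $\alpha>0$ it gives (ii), by (5.5) and the identity $\ddot y/\dot y^2=d\ln\dot y/dy$. Part (iii) follows from Lemma 4. ∎

On both sides of the transition, the logarithm comes from $\eta<0$. Even after the reservoir has become static, the divergence is carried by weights acquired while it was chaotic.

### 5.3 Evolution after learning stops

The static states of Section 2 satisfy the stability condition of the reservoir with its input held fixed. The feedback loop could still be unstable. Following [7], we test this with the open-loop gain $G(z)$, the response of the output to a perturbation $e^{zt}$ of the feedback signal. The mean-field stability criterion is that $G(z)\ne1$ for $\operatorname{Re}z\ge0$.

Take the limit $\alpha\to0$, and stop learning at an output $p=p(\sigma)>y_c$. Let $X$ and $X_\nu$ be the Gaussian activities in the present state and in the past state $\nu$. Their correlation is given by (2.3). The frozen output is
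$$
\int_{[\sigma_0,\sigma]}C_\nu\,q^{-1}\,n_0(d\nu),\qquad C_\nu=\mathbb E\,\phi(X)\phi(X_\nu).
$$
Let $\Delta_\nu=\mathbb E\,XX_\nu$. Linearizing (2.1), with the second time held in the past state, gives
$$
(1+z)\,\delta\Delta_\nu=g^2\delta C_\nu+q,\qquad g^2\delta C_\nu=\lambda_\nu\,\delta\Delta_\nu-\gamma_\nu\,\delta\Delta_\sigma . \tag{5.8}
$$
Here $\lambda_\nu=g^2\mathbb E\phi'(X)\phi'(X_\nu)$ and $\gamma_\nu=-g^2\mathbb E\phi''(X)\phi(X_\nu)$. The last term accounts for the change $2\,\delta\Delta_\sigma$ in the variance of $X$. These equations define
$$
G(z)=\int_{[\sigma_0,\sigma]}\delta C_\nu\,q^{-1}\,n_0(d\nu).
$$
At $q=0$, ratios are understood as limits. These exist because $\gamma_\nu$ is smooth and odd in $\rho$, and $\rho/q=\theta(\sigma)M/\nu$.

**Theorem 3.** *For every $g>1$ and $p>y_c$, this gain has no poles in $\operatorname{Re}z\ge0$ and satisfies $G(z)\ne1$ there.*

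*Proof.* We have $0<\lambda_\nu=T'(\rho)<1$ and $\lambda_\sigma-\gamma_\sigma=\mu$. For $\nu\le\sigma$, Lemma 1(e) and (4.1) give
$$
0<\mu<c_1(\sigma)c_1(\nu)\le1-1/M<1. \tag{5.9}
$$
Put $\omega=1/(1+z)$, which lies in the closed disc with diameter $[0,1]$. Solving (5.8), first at $\nu=\sigma$ and then in general, gives
$$
1+\frac{g^2\delta C_\nu}{q}=\frac{1-(\mu+p\gamma_\nu/q)\,\omega}{(1-\mu\omega)(1-\lambda_\nu\omega)} .
$$
This has no poles in the disc. Combining it with (5.4), we find
$$
g^2(1-\mu\omega)(1-G)=\int\big[M\mu(1-\omega)+\mathcal T_\nu(\omega)\big]\,n_0(d\nu),
$$
where
$$
\mathcal T_\nu(\omega)=M(1-\mu)-\frac{1-(\mu+p\gamma_\nu/q)\,\omega}{1-\lambda_\nu\omega}.
$$

By (5.9), $\mathcal T_\nu(0)=M(1-\mu)-1>0$. At $z=0$, equations (5.8) are the $p$-derivatives of the static equations, so $\delta C_\nu/q=\partial_p(pL)$. Lemma 3 then gives
$$
\mathcal T_\nu(1)=-(1-\mu)\,g^2p\,\partial_pL>0 .
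$$
The function $\mathcal T_\nu$ is either constant or a real Möbius map with its pole outside the disc. It sends the disc onto the disc whose diameter joins $\mathcal T_\nu(0)$ and $\mathcal T_\nu(1)$. Hence $\operatorname{Re}\mathcal T_\nu>0$. Also $\operatorname{Re}(1-\omega)\ge0$, and $n_0$ is a positive measure. The integral therefore has positive real part. ∎

## 6 Conclusion

Within the slow mean-field equations, the end of chaos can be located from the output alone. While the limiting learning curve rises from zero to a target above $y_c$, it is smooth except at the critical time. There its speed is continuous and its deceleration diverges logarithmically. The amplitudes do not depend on the target, and their ratio changes by less than seven percent over the entire range $g>1$.

The separation of time scales must fail very close to the transition, where the reservoir relaxes slowly. A heuristic comparison of the relaxation time $|y-y_c|^{-1}$ with the crossing time $|y-y_c|/\alpha$ suggests that the full equations (2.1) round the singularity at $|y-y_c|\sim\alpha^{1/2}$. The peak of $-\ddot y/\dot y^2$ would then grow like $\ln(1/\alpha)$. We have not proved this. It would require control of the full two-time equations throughout the chaotic stage of learning.

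## Appendix A. Hermite coefficients of the activation

We prove Lemma 1. By Gaussian integration by parts, covariance derivatives of $\mathbb E\phi(X)\phi(X')$ are expectations of products of derivatives of $\phi$. These are bounded, so $\Phi$ is smooth up to $\rho=\pm1$. In particular,
$$
\partial_\rho\bar\Phi=g^2\,\mathbb E\,\phi'(\sigma Z)\phi'(\sigma Z_\rho).
$$
Since $\phi'>0$ and $x\phi''(x)<0$ for $x\ne0$, this gives (d).

We use the classical formulas
$$
\tanh x=\int_0^\infty\frac{\sin\omega x}{\sinh(\pi\omega/2)}\,d\omega,\qquad \mathbb E\big[\sin(tZ)\,\mathrm{He}_k(Z)\big]=(-1)^{(k-1)/2}t^ke^{-t^2/2}.
$$
They show that the normalized Hermite coefficients of $g\phi(\sigma\,\cdot)/\sigma$ are $(-1)^{(k-1)/2}c_k$, where
$$
c_k=\frac{g}{\sigma^2\sqrt{k!}}\int_0^\infty\frac{t^ke^{-t^2/2}}{\sinh(\pi t/2\sigma)}\,dt>0. \tag{A.1}
$$
Mehler's formula gives the series for $\Phi$. All mixed derivatives of $\phi(\sigma x)/\sigma$ grow at most polynomially in $x$. So the $c_k$ and their derivatives decay faster than any power of $k$, locally uniformly in $\sigma$. This justifies termwise differentiation.

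*(a)* By (A.1), $\sigma\ell_k+2$ is the mean of $x\coth x$, at $x=\pi t/2\sigma$, under the normalized integrand. This function is strictly increasing in $t$. Replacing $k$ by $k+2$ multiplies the weight by $t^2$, which strictly raises the mean.

*(b)* We use the representation of the logistic law as a Gaussian scale mixture, due to Andrews and Mallows [9]. Let $V=\sum_{n\ge1}E_n/(2n^2)$, with independent unit exponentials $E_n$. Euler's product for $\sinh$ gives
$$
\frac{\omega}{\sinh(\pi\omega/2)}=\frac2\pi\,\mathbb E\,e^{-V\omega^2/2}.
$$
Inserting this in (A.1), we obtain
$$
c_k^2=\frac{2g^2}{\pi\sigma^2}\,s_k\,(\mathbb E\zeta^k)^2,\qquad \zeta=\frac\sigma{\sqrt{\sigma^2+V}},\qquad s_k=\frac{((k-2)!!)^2}{k!}. \tag{A.2}
$$
The ratio $s_{k+2}/s_k=k^2/((k+1)(k+2))$ increases with $k$. By Cauchy–Schwarz, so does $\mathbb E\zeta^{k+2}/\mathbb E\zeta^k$.

*(c)* The $s_k$ are the Taylor coefficients of $\arcsin$. Let $\zeta'$ be an independent copy of $\zeta$, and define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=\zeta\zeta'$. Up to a common positive factor, $\bar\Phi=\mathbb E\arcsin(\rho\sin\vartheta)$, and so
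$$
m_0=\mathbb E\,\vartheta,\qquad m_1=\mathbb E\tan\vartheta,\qquad m_2=\mathbb E\tan^3\vartheta .
$$
Convexity of $\tan$ gives $\tan\vartheta-\vartheta=\int_0^\vartheta\tan^2<\frac13\vartheta\tan^2\vartheta$. Multiply by $3\tan\vartheta/\vartheta$, average, and apply Cauchy–Schwarz:
$$
m_2+3m_1>3\,\mathbb E\frac{\tan^2\vartheta}{\vartheta}\ge\frac{3m_1^2}{m_0}.
$$

*(e)* Put $F(D)=\mathbb E\phi'(\sqrt DZ)$, so that $c_1=gF(\sigma^2)$. By (A.2),
$$
F(D)=\sqrt{2/\pi}\;\mathbb E\,(D+V)^{-1/2}.
$$
Thus $F'<0$, and Cauchy–Schwarz gives $FF''\ge3F'^2$. Hence $1/F$ is strictly concave. Since $F=1-D+O(D^2)$, its slope at $0$ is $1$, and so $-F'<F^2$ for $D>0$. Finally, $\phi^2=1-\phi'$ gives
$$
\mu=g^2\frac{d}{dD}\,\mathbb E\,\phi(\sqrt DZ)^2=-g^2F'\qquad\text{at }D=\sigma^2 .
$$
Therefore $0<\mu<c_1^2$. ∎
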